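\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem*{result}{Informal result}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{Stein transport draws asymptotically independent\\ samples from the posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

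\begin{document}
\maketitle

\begin{abstract}
Stein transport moves $N$ prior samples along the tempering path, using a vector field that is refitted at every step to these same samples. We show that this feedback can leave no statistical trace: the joint law of \emph{all} $N$ particles at time one approaches the law of $N$ independent posterior draws in total variation. For the original time-discretised algorithm, with a Sobolev kernel on the torus and any smooth likelihood, we compute the limit of the total variation distance. It is zero when the regularisation parameter and the step size are $o(N^{-1/2})$, and it has an explicit Gaussian profile at the critical scale $N^{-1/2}$. On $\R^d$ we prove convergence for a leave-one-out variant and a class of analytic likelihoods that includes logistic regression. With the inverse multiquadric kernel and suitable tuning, the distance decays faster than every power of $N$. Finally, we show that the order of limits matters. With the median heuristic, and with or without plain SVGD adjustment, Stein transport returns incorrect variances on a Gaussian problem even with $\exp(cd^{1/3})$ particles.
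\end{abstract}

\noindent\textbf{Keywords:} Stein transport $\cdot$ Kernel ridge regression $\cdot$ Propagation of chaos

\section{Introduction}

Interacting particle methods for Bayesian inference, such as Stein variational gradient descent (SVGD) \cite{LW16}, turn a sample from the prior into an ensemble that is meant to stand in for a sample from the posterior. Homotopy methods \cite{DH08,R11} attempt this in unit time, by steering the ensemble through the tempered distributions in between. \emph{Stein transport}, introduced by N\"usken \cite{N24}, obtains the steering field from kernel ridge regression. At every step it fits the continuity equation of the tempering path at the current positions of the particles.

It is shown in \cite{N24} that this regression is consistent at a fixed time, provided that the empirical measure of the particles converges to the correct tempered distribution. During a run, however, the particles are the product of all earlier regressions, and each has influenced all the others. Is the output correctly distributed, and may it be treated as a sample, for instance when attaching error bars? Experience with mean-field systems suggests a negative answer to the second question. Groups of $o(N)$ particles become independent, but the ensemble as a whole generally does not \cite{BZ99,L23}. We show that Stein transport behaves differently.

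\begin{result}
For suitable tuning, the output $X^1,\ldots,X^N$ of Stein transport can be coupled to independent posterior draws $Z^1,\ldots,Z^N$ in such a way that
\[
\mathbb{P}\big(X^i=Z^i\ \text{for all } i=1,\ldots,N\big)\longrightarrow 1\qquad\text{as } N\to\infty .
\]
\end{result}

We prove two versions of this statement, both including the time discretisation. Theorem \ref{thm:torus} concerns the unmodified algorithm on the torus and identifies the scale of regularisation at which the conclusion breaks down. Theorem \ref{thm:Rd} concerns $\R^d$, where even the outermost particle has to be placed correctly. There we move each particle with the field fitted to the others, which requires no additional matrix inversion. Neither theorem assumes log-concavity, a source condition, or any stability property of the learned flow.

The proofs combine two observations. First, total variation contracts under every map. The errors of successive steps therefore add up without amplification, and each may be evaluated as if the particles entering that step were independent. Second, the regression in Stein transport is free of noise. The fitted field consequently fluctuates much less than the empirical measure from which it is computed, and this makes the one-step errors small even for the whole ensemble.

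These results hold in fixed dimension. Theorem \ref{thm:highd} addresses the opposite regime, in which the experiments of \cite{N24} suggest that Stein transport, interspersed with SVGD steps, mitigates variance collapse. We show that the transport steps become ineffective there, and that plain SVGD steps do not repair the variances.

\paragraph{Outline.} Section \ref{sec:law} recalls the algorithm and reduces its analysis to a problem about independent samples. Sections \ref{sec:torus} and \ref{sec:Rd} contain the results on the torus and on $\R^d$, and Section \ref{sec:highd} treats high dimensions. Section \ref{sec:works} discusses related work and Section \ref{sec:outlook} concludes. The longer proofs are given in the appendices.

\section{Stein transport and the law of the ensemble}
\label{sec:law}

Let $\X$ be $\R^d$ or the flat torus $\T^d=(\R/2\pi\mathbb{Z})^d$, the latter with normalised Lebesgue measure. Given a prior $\pi_0\propto e^{-U_0}$ and a negative log-likelihood $h$, the tempering path is
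\[
\pi_t\propto e^{-U_t},\qquad U_t=U_0+th,\qquad t\in[0,1],
\]
and $\pi_1$ is the posterior. We identify measures with their densities and write $\mu(f)=\int f\,\dd\mu$ and $\TV(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. Set
\[
h_t=h-\pi_t(h),\qquad S_tv=\nabla\cdot v-\nabla U_t\cdot v .
\]
Since $\partial_t\log\pi_t=-h_t$, a vector field $v_t$ satisfies the continuity equation for $\pi_t$ precisely when it solves the Stein equation $S_tv_t=h_t$.

Let $k$ be a positive definite kernel, and let $\cH=\cH_k^d$ be the associated reproducing kernel Hilbert space of vector fields. For an ensemble $\bm x=(x^1,\ldots,x^N)$ with empirical measure $\nu$, let $v_t(\cdot\,;\bm x)$ be the minimiser of
\begin{equation}
\label{eq:KRR}
\nu\big((S_tv-h+\nu(h))^2\big)+\lambda\|v\|_{\cH}^2,\qquad v\in\cH .
\end{equation}
By the representer theorem,
\begin{equation}
\label{eq:closed}
v_t(\cdot\,;\bm x)=\sum_{j=1}^N\alpha_j\big(k(\cdot,x^j)\nabla\log\pi_t(x^j)+\nabla_{x^j}k(\cdot,x^j)\big),\qquad
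\alpha=(\bm\xi+N\lambda I)^{-1}\big(h(x^j)-\nu(h)\big)_{j=1}^N,
\end{equation}
where $\bm\xi_{ij}=(S_t^xS_t^yk)(x^i,x^j)$ is the Gram matrix of the Stein kernel. With step size $\tau=1/N_{\rm steps}$ and $t_n=n\tau$, Stein transport \cite[Algorithm 1]{N24} is the iteration
\begin{equation}
\label{eq:ST}
X^i_{n+1}=X^i_n+\tau\,v_{t_n}(X^i_n;\bm X_n),\qquad \bm X_0\sim\pi_0^{\otimes N}.
\end{equation}
We denote the law of the final ensemble by $P^N$. The following elementary estimate compares it with any chosen sequence of reference laws.

\begin{proposition}[Errors add up]
\label{prop:transfer}
\emph{(a)} Let $q_0,\ldots,q_{N_{\rm steps}}$ be positive probability densities on $\X^N$, and let $\bm X_0\sim q_0$ and $\bm X_{n+1}=T_n(\bm X_n)$. Suppose that $T_n$ is $C^1$, and injective with $\det DT_n>0$ on a Borel set $\cG_n$. On $\cG_n$ define the defect
\[
\cD_n=\log q_{n+1}\circ T_n+\log\det DT_n-\log q_n .
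\]
Then
\begin{equation}
\label{eq:transfer}
\TV\big(\mathrm{Law}(\bm X_{N_{\rm steps}}),q_{N_{\rm steps}}\big)\le\sum_{n=0}^{N_{\rm steps}-1}\Big(q_n(\cG_n^c)+\int_{\cG_n}|\cD_n|\,\dd q_n\Big).
\end{equation}
\emph{(b)} Let $U_0$ and $h$ be $C^1$, and let $V_t$ be a $C^1$ vector field on $\X^N$ that generates a flow of diffeomorphisms $\Psi_t$. Put $q_t=\pi_t^{\otimes N}$ and $\cR_t=\partial_t\log q_t+\nabla\cdot V_t+V_t\cdot\nabla\log q_t$. Then
\[
\TV\big((\Psi_1)_\#q_0,q_1\big)\le\frac12\int_0^1q_t(|\cR_t|)\,\dd t .
\]
\end{proposition}

\begin{proof}
(a) For a Borel set $A$, a change of variables on $\cG_n\cap T_n^{-1}(A)$ gives
\[
q_n(T_n^{-1}A)-q_{n+1}(A)\le q_n(\cG_n^c)+\int_{\cG_n}(1-e^{\cD_n})_+\,\dd q_n .
\]
As $(1-e^u)_+\le|u|$, the $n$th summand in \eqref{eq:transfer} bounds $\TV((T_n)_\#q_n,q_{n+1})$. The claim follows from the triangle inequality, because pushing forward does not increase total variation.

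(b) The pulled-back density $\tilde q_t=(q_t\circ\Psi_t)\det D\Psi_t$ satisfies $\partial_t\tilde q_t=(\cR_t\circ\Psi_t)\tilde q_t$. Hence $\|\partial_t\tilde q_t\|_{L^1}=q_t(|\cR_t|)$, while the left-hand side equals $\frac12\|\tilde q_0-\tilde q_1\|_{L^1}$.
\end{proof}

\begin{remark}[Why independence is possible]
\label{rem:why}
For $V_t^i(\bm x)=v_t(x^i;\bm x)$, the residual in part (b) is
\begin{equation}
\label{eq:residual}
\cR_t(\bm x)=\sum_{i=1}^N\big(S_tv_t(\cdot\,;\bm x)-h_t\big)(x^i)+\sum_{i=1}^N\nabla_{x^i}\cdot v_t(y;\bm x)\Big|_{y=x^i}.
\end{equation}
The second sum is the \emph{self-interaction}: it records the effect of each particle on the field that moves it. In a typical mean-field system the field fluctuates on the scale $N^{-1/2}$, which makes both sums of order one. In \eqref{eq:KRR}, sampling fluctuations enter only after multiplication by the residual of the regression, which is itself small. The fluctuations of the field will turn out to be close to $N^{-1}$.
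\end{remark}

\section{The original algorithm: a sharp limit theorem}
\label{sec:torus}

\begin{assumption}
\label{ass:torus}
The state space is $\T^d$, and $U_0,h\in C^\infty(\T^d)$. With $m=\lfloor d/2\rfloor+2$ and an integer $s>2m$, the kernel is the periodic Mat\'ern kernel
\[
k(x,y)=\sum_{\omega\in\mathbb{Z}^d}(1+|\omega|^2)^{-s-1}e^{i\omega\cdot(x-y)},
\]
so that $\cH$ is the Sobolev space $H^{s+1}(\T^d;\R^d)$.
\end{assumption}

Under this assumption the Stein--Poisson equation of \cite{N24} can be solved without regularisation. By Lemma \ref{lem:elliptic} in Appendix \ref{app:torus}, there is a unique smooth $\phi_t$ with $\pi_t(\phi_t)=0$ such that
\[
v_t^*=-\int k(\cdot,y)\nabla\phi_t(y)\,\pi_t(\dd y)\qquad\text{satisfies}\qquad S_tv_t^*=h_t .
\]
Let $F_t$ be the flow of $v_t^*$, so that $(F_t)_\#\pi_0=\pi_t$. The function $\phi_t$ will describe the error caused by regularisation. The error of the Euler scheme will be described by
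\[
\kappa_t(x)=\frac12\tr\big(Dv_t^*(x)^2\big)-\frac12\,\frac{\dd^2}{\dd u^2}\Big|_{u=0}\log\pi_{t+u}\big(x+uv_t^*(x)\big).
\]

\begin{thm}[Independence of the whole ensemble]
\label{thm:torus}
Let Assumption \ref{ass:torus} hold and fix $A\ge1$. There is a constant $C$, depending on $d,s,U_0,h$ and $A$, such that for all $N$ and all $\lambda,\tau\in[N^{-1},AN^{-1/2}]$ the output of \eqref{eq:ST} satisfies
\begin{equation}
\label{eq:rate torus}
\TV\big(P^N,\pi_1^{\otimes N}\big)\le C\Big(\sqrt N(\lambda+\tau)+N^{-\frac12+\frac ms}\Big).
\end{equation}
If, within this range, $\sqrt N\lambda\to\lambda_\infty$ and $\sqrt N\tau\to\tau_\infty$, then
\begin{equation}
\label{eq:profile}
\lim_{N\to\infty}\TV\big(P^N,\pi_1^{\otimes N}\big)=2\Phi(\varsigma/2)-1,\qquad
\varsigma^2=\mathrm{Var}_{\pi_0}\Big(\int_0^1(\lambda_\infty\phi_t+\tau_\infty\kappa_t)\circ F_t\,\dd t\Big),
\end{equation}
where $\Phi$ is the standard normal distribution function.
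\end{thm}

\begin{proof}
See Appendix \ref{app:torus}. We show that $P^N$ is within $CN^{-1/2+m/s}$ of a product measure, whose factors differ from $\pi_1$ by $O(\lambda+\tau)$.
\end{proof}

For $\lambda=\tau=1/N$ and a sufficiently smooth kernel, the exponent in \eqref{eq:rate torus} is arbitrarily close to $-1/2$.

\begin{remark}[Sharpness]
The condition $\lambda=o(N^{-1/2})$ cannot be relaxed in general. Take a nonconstant $h$, so that $\phi_0\neq0$. Replacing $h$ by $\beta h$ replaces $(\phi_t,\kappa_t,F_t)$ by $(\beta\phi_{\beta t},\beta^2\kappa_{\beta t},F_{\beta t})$. Hence $\varsigma/\beta\to\lambda_\infty\|\phi_0\|_{L^2(\pi_0)}$ as $\beta\downarrow0$, and the limit \eqref{eq:profile} is positive for $\lambda_\infty>0$ and small $\beta$. The formula also makes precise the suggestion in \cite{N24} that regularisation acts by replacing $h$ with $h-\lambda\phi_t$.
\end{remark}

Convergence in total variation transfers every limit theorem in distribution for independent samples to the output of the algorithm. We record the simplest instance.

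\begin{corollary}[Error bars from a single run]
\label{cor:clt}
Suppose that $\TV(P^N,\pi_1^{\otimes N})\to0$ and that $(X^1,\ldots,X^N)\sim P^N$. Then the informal result of the introduction holds, and for every $f\in L^2(\pi_1)$,
\[
\frac1{\sqrt N}\sum_{i=1}^N\big(f(X^i)-\pi_1(f)\big)\ \Longrightarrow\ \mathcal{N}\big(0,\mathrm{Var}_{\pi_1}(f)\big).
\]
The sample variance of the $f(X^i)$ converges to $\mathrm{Var}_{\pi_1}(f)$ in probability.
\end{corollary}

\begin{proof}
Take a maximal coupling of $P^N$ and $\pi_1^{\otimes N}$, and apply the central limit theorem and the law of large numbers to the independent sample.
\end{proof}

\section{Unbounded domains: leave-one-out Stein transport}
\label{sec:Rd}

On $\R^d$ the outermost particles have few neighbours, and our estimate of their self-interaction does not carry over. We therefore change the regression in two ways. Each particle is left out of the fit that moves it, and the constant $\pi_t(h)$ is fitted instead of being replaced by $\nu(h)$.

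\begin{problem}[Leave-one-out regression]
\label{prob:loo}
For $i=1,\ldots,N$, find the minimiser $(v_t^{(i)},\beta_t^{(i)})\in\cH\times\R$ of
\[
\frac1{N-1}\sum_{j\ne i}\big(S_tv(x^j)+\beta-h(x^j)\big)^2+\lambda\big(\|v\|_{\cH}^2+\beta^2\big).
\]
\end{problem}

\emph{Leave-one-out Stein transport} is the iteration
\begin{equation}
\label{eq:LOO}
X^i_{n+1}=X^i_n+\tau\,v^{(i)}_{t_n}(X^i_n),\qquad\bm X_0\sim\pi_0^{\otimes N},
\end{equation}
with the fields fitted to $\bm X_n$.

\begin{proposition}
\label{prop:loo}
\emph{(a)} Let $\bm M=\bm\xi+\bm1\bm1^\top+(N-1)\lambda I$ and $\alpha=\bm M^{-1}(h(x^j))_{j=1}^N$. Then $v_t^{(i)}$ is given by the sum in \eqref{eq:closed}, with coefficient vector
\[
\alpha^{(i)}=\alpha-\frac{\alpha_i}{(\bm M^{-1})_{ii}}\,\bm M^{-1}e_i .
\]
\emph{(b)} For $V_t^i(\bm x)=v_t^{(i)}(x^i)$ we have $\cR_t(\bm x)=\sum_i(S_tv_t^{(i)}-h_t)(x^i)$. Consequently,
\begin{equation}
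\label{eq:static}
\pi_t^{\otimes N}(|\cR_t|)\le N\,\E\|S_t\hat v_t-h_t\|_{L^1(\pi_t)},
\end{equation}
where $\hat v_t$ is fitted to $N-1$ independent draws from $\pi_t$.
\end{proposition}

\begin{proof}
By the representer theorem, the coefficients solve the linear system with matrix $\bm M$ from which the $i$th row and column have been deleted. The stated vector satisfies $\alpha^{(i)}_i=0$ and $(\bm M\alpha^{(i)})_j=h(x^j)$ for $j\ne i$, which proves (a). The field $v_t^{(i)}$ does not depend on $x^i$, so there is no self-interaction. This proves (b).
\end{proof}

All $N$ regressions are thus solved by a single matrix inversion. Part (b) does not use the form of the regression. Together with Proposition \ref{prop:transfer}(b), it bounds the sampling error by a prediction error on independent data for any learning rule that generates a smooth flow.

\begin{assumption}
\label{ass:Rd}
The prior is $\mathcal{N}(0,I)$ on $\R^d$, and $h(x)=\frac12x\cdot\mathsf Hx+g(x)$ with $\mathsf H$ symmetric and positive semidefinite. For some $a>0$, the function $g:\R^d\to\R$ extends holomorphically, with bounded gradient, to the tube $\Omega_a=\{z\in\mathbb{C}^d:|\operatorname{Im}z|_\infty<a\}$.
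\end{assumption}

This class contains linear Gaussian models, logistic and Student-$t$ regression, and posteriors that are finite mixtures of Gaussians with unit covariance. It includes three of the four test problems in \cite{N24}.

\begin{thm}[Independence on $\R^d$]
\label{thm:Rd}
Let Assumption \ref{ass:Rd} hold. There is $\sigma_0>0$ such that for every $\sigma_1\in(0,\sigma_0]$ there are constants $K_0,C_*,c,C>0$ with the following property. Let $P^N$ be the law of the output of \eqref{eq:LOO}, with $\lambda=N^{-K}$ and any step size $\tau\le\lambda^{C_*}$.
\begin{enumerate}
\item[(a)] For the inverse multiquadric kernel $k(x,y)=(1+|x-y|^2/\sigma^2)^{-1/2}$ with $\sigma=\sigma_1$, and for $K_0\le K\le N^{1/(5d+5)}$,
\[
\TV\big(P^N,\pi_1^{\otimes N}\big)\le C\exp\Big(-c\log K\,\big(\sqrt{\log N}+\log K\big)\Big).
\]
In particular, the largest admissible $K$ gives the bound $C\exp(-c'\log^2N)$ for some $c'>0$.
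\item[(b)] For the squared exponential kernel $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$ with $\sigma^2=\sigma_1^2/(K\log N)$, and for fixed $K\ge K_0$,
\[
\TV\big(P^N,\pi_1^{\otimes N}\big)\le C_K\exp\big(-c\sqrt{\log N}\big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app:Rd}. We construct an analytic solution of the Stein equation and deduce that the residual of the regression is small where the particles are dense. Analyticity then propagates this smallness beyond the outermost particle.
\end{proof}

For fixed $K$, a number of steps polynomial in $N$ suffices, and Corollary \ref{cor:clt} applies in both cases. The bandwidth in (b) has the same dependence on $N$ as the median heuristic.

\begin{remark}[Exact weights]
Suppose that the continuous-time version of \eqref{eq:LOO} generates a flow, and let $p_1$ be the density of $\bm X_1$. The proof of Proposition \ref{prop:transfer}(b) and the identity $\int_0^1\pi_t(h)\,\dd t=-\log\pi_0(e^{-h})$ give
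\[
\exp\Big(\int_0^1\sum_{i=1}^N\big(S_tv_t^{(i)}-h\big)(X_t^i)\,\dd t\Big)=\pi_0(e^{-h})^N\,\frac{\pi_1^{\otimes N}(\bm X_1)}{p_1(\bm X_1)} .
\]
The left-hand side is therefore a computable importance weight for the ensemble, exact for every $N$ and $\lambda$.
\end{remark}

\section{High dimensions: the order of limits}
\label{sec:highd}

Let $d$ be even, $\pi_0=\mathcal{N}(0,I)$ and $h(x)=\frac12\sum_{l\le d/2}x_l^2$. The posterior variance is $\frac12$ in the observed coordinates $l\le d/2$ and $1$ in the unobserved ones. As in the experiments of \cite{N24}, we use the squared exponential kernel with $\sigma^2=\mathrm{med}^2/(2\log N)$, where $\mathrm{med}$ is the current median distance between distinct particles.

The adjusted variant of Stein transport inserts SVGD steps targeting $\pi_{t_n}$ between the steps \eqref{eq:ST}. An SVGD step of size $\Delta$ displaces the particles by the field in \eqref{eq:closed} with coefficients $\alpha_j=\Delta/N$.

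\begin{thm}[The transport steps stall]
\label{thm:highd}
For every $A\ge0$ there are $c,C>0$ such that the following holds whenever $C\le N\le\exp(cd^{1/3})$. Run \eqref{eq:ST} with any $\lambda\ge0$ and any $\tau$, and insert any deterministic schedule of SVGD steps whose sizes lie in $[0,1]$ and sum to at most $AN$. With probability at least $1-1/N$, the final empirical variances, averaged over the observed and the unobserved coordinates respectively, are within $C(N^{-1}+\sqrt{\log N/d})$ of numbers $g_{\rm o}$ and $g_{\rm u}$ satisfying
\[
g_{\rm u}^3\le g_{\rm o}\le g_{\rm u}\le1 .
\]
On this event at least one of the two averages is wrong by $1/10$ or more. Without SVGD steps, $g_{\rm o}=g_{\rm u}=1$.
\end{thm}

\begin{proof}
See Appendix \ref{app:highd}.
\end{proof}

Unadjusted Stein transport thus retains the prior variance, in line with the overestimation reported in \cite{N24}. In the adjusted scheme all of the contraction comes from the SVGD steps, which also shrink coordinates about which the data say nothing. The high-dimensional variance experiments in \cite{N24} perform these steps with Adagrad, and the theorem does not cover that choice.

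\section{Other perspectives and related work}
\label{sec:works}

\subsection{Finite-particle theory for kernel methods}

The published guarantees for Stein transport that we know of concern the regression at a fixed time. Besides the consistency theorem in \cite{N24}, Chazal, Wang, N\"usken and Korba \cite{CWNK26} obtain excess risk rates for a generative variant whose training points are not produced by the flow. For the related kernel Fisher--Rao flow \cite{MM24,WN24}, Maurais and Marzouk list approximation error and sample complexity among the open questions.

For SVGD, Banerjee, Balasubramanian and Ghosal \cite{BBG24} differentiate the relative entropy of the joint law with respect to the product target. They obtain a Stein discrepancy of order $N^{-1/2}$ for the time-averaged empirical measure. The method is extended to regularised SVGD in \cite{HBBG26}, and uniform-in-time propagation of chaos is studied in \cite{BBK26}. We take from this line of work the use of the joint law and the separation of the self-interaction in \eqref{eq:residual}. Its conclusions concern empirical measures or a fixed number of particles, whereas Theorems \ref{thm:torus} and \ref{thm:Rd} control every statistic of the final ensemble.

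\subsection{Propagation of chaos}

For a fixed mean-field interaction, entropy methods typically bound the relative entropy of the full law by a constant \cite{JW18}. Lacker \cite{L23} proves a bound of order $(j/N)^2$ for $j$ interacting diffusions, and shows by a Gaussian example that it cannot be improved. The case $j=N$ is accessible here because the effective strength of the interaction vanishes together with the residual of the regression.

\subsection{Sources of the techniques}

The identity behind Proposition \ref{prop:transfer} underlies escorted free energy estimation \cite{VJ08}. Bounds on the error of an annealed flow in terms of its residual appear in \cite{HDP21,AV24}. We apply this principle on $\X^N$, where the adaptively fitted field becomes a fixed function of the state. Leaving a particle out in order to remove a divergence correction is familiar from ensemble Langevin samplers \cite{LMW18,NR19}, and adding a constant to the Stein kernel is the device of control functionals \cite{OGC17}. Elliptic regularity was used for Stein kernels on compact manifolds in \cite{BOPG22}. Lemma \ref{lem:analytic} is a version of the classical coordinate-by-coordinate solution of the continuity equation (compare \cite{HDP21}). Lemma \ref{lem:small} combines the norming set argument of scattered data approximation \cite{W04} with the loss of accuracy of analytic continuation along a strip \cite{T20}.

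\section{Conclusion, limitations and outlook}
\label{sec:outlook}

In the settings of Theorems \ref{thm:torus} and \ref{thm:Rd}, Stein transport reaches the posterior at time one in a strong sense: asymptotically, no test can distinguish its output from an independent sample. Using the particles as their own collocation points costs nothing in the limit.

Our constants depend on the dimension and the likelihood, and we have not tracked this dependence. For the unmodified algorithm we have treated only the torus, and whether its whole ensemble becomes independent on $\R^d$ remains open. The step size in Theorem \ref{thm:Rd} is not optimised. Moreover, the superpolynomial rate there requires $\lambda$ and $\tau$ to be exponentially small in a power of $N$, so it is a statement about the number of particles and not about computational cost. Since \eqref{eq:static} contains no unspecified constants, better regression bounds for structured high-dimensional models would translate directly into guarantees for the continuous-time sampler.

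\begin{thebibliography}{99}
\small
\bibitem{AV24} M.~S. Albergo and E.~Vanden-Eijnden. NETS: A non-equilibrium transport sampler. arXiv:2410.02711, 2024.
\bibitem{BBK26} K.~Balasubramanian, S.~Banerjee, and A.~Korba. Uniform-in-time propagation-of-chaos for Stein variational gradient descent. arXiv:2607.00149, 2026.
\bibitem{BBG24} S.~Banerjee, K.~Balasubramanian, and P.~Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. arXiv:2409.08469, 2024.
\bibitem{BOPG22} A.~Barp, C.~J. Oates, E.~Porcu, and M.~Girolami. A Riemann--Stein kernel method. \emph{Bernoulli}, 28, 2022.
\bibitem{BZ99} G.~Ben Arous and O.~Zeitouni. Increasing propagation of chaos for mean field models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 35, 1999.
\bibitem{CWNK26} C.~Chazal, L.~Wang, N.~N\"usken, and A.~Korba. Stein transport for generative data augmentation. arXiv:2612.12733, 2026.
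\bibitem{DH08} F.~Daum and J.~Huang. Particle flow for nonlinear filters with log-homotopy. \emph{Proc. SPIE}, 6969, 2008.
\bibitem{HBBG26} Y.~He, K.~Balasubramanian, S.~Banerjee, and P.~Ghosal. Finite-particle rates for regularized Stein variational gradient descent. arXiv:2602.05172, 2026.
\bibitem{HDP21} J.~Heng, A.~Doucet, and Y.~Pokern. Gibbs flow for approximate transport with applications to Bayesian computation. \emph{J. R. Stat. Soc. B}, 83, 2021.
\bibitem{JW18} P.-E. Jabin and Z.~Wang. Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. \emph{Invent. Math.}, 214, 2018.
\bibitem{L23} D.~Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. \emph{Probab. Math. Phys.}, 4, 2023.
\bibitem{LMW18} B.~Leimkuhler, C.~Matthews, and J.~Weare. Ensemble preconditioning for Markov chain Monte Carlo simulation. \emph{Stat. Comput.}, 28, 2018.
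\bibitem{LW16} Q.~Liu and D.~Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. \emph{NeurIPS}, 2016.
\bibitem{MM24} A.~Maurais and Y.~Marzouk. Sampling in unit time with kernel Fisher--Rao flow. \emph{ICML}, 2024. arXiv:2401.03892.
\bibitem{N24} N.~N\"usken. Stein transport for Bayesian inference. arXiv:2409.01464, 2024.
\bibitem{NR19} N.~N\"usken and S.~Reich. Note on interacting Langevin diffusions: Gradient structure and ensemble Kalman sampler by Garbuno-Inigo, Hoffmann, Li and Stuart. arXiv:1908.10890, 2019.
\bibitem{OGC17} C.~J. Oates, M.~Girolami, and N.~Chopin. Control functionals for Monte Carlo integration. \emph{J. R. Stat. Soc. B}, 79, 2017.
\bibitem{Ran95} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{R11} S.~Reich. A dynamical systems framework for intermittent data assimilation. \emph{BIT}, 51, 2011.
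\bibitem{T20} L.~N. Trefethen. Quantifying the ill-conditioning of analytic continuation. \emph{BIT}, 60, 2020.
\bibitem{VJ08} S.~Vaikuntanathan and C.~Jarzynski. Escorted free energy simulations: Improving convergence by reducing dissipation. \emph{Phys. Rev. Lett.}, 100, 2008.
\bibitem{WN24} L.~Wang and N.~N\"usken. Measure transport with kernel mean embeddings. arXiv:2401.12967, 2024.
\bibitem{W04} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2004.
\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:torus}}
\label{app:torus}

In Appendices \ref{app:torus} and \ref{app:Rd}, the constants $c,C>0$ may change from line to line and are uniform in $t$, $N$, $\lambda$ and $\tau$. Since total variation is at most one, we may assume that $N$ is large. We will use that a real matrix $M$ with $\|M\|_{\rm op}\le\frac12$ satisfies $\det(I+M)>0$ and
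\begin{equation}
\label{eq:logdet}
|\log\det(I+M)-\tr M|\le\|M\|_{\rm F}^2 .
\end{equation}
This follows by applying $|\log(1+z)-z|\le|z|^2$ to the eigenvalues.

On the torus, let $\Lambda=(1-\Delta)^{1/2}$ and $\|f\|_{H^p}=\|\Lambda^pf\|_{L^2}$. The space $H^m$ is an algebra and embeds into $C^1$. For a distribution $\mu$, put
\[
\cK_t\mu=-\Lambda^{-2s-2}(\nabla\mu+\mu\nabla U_t).
\]
Then $\cK_t(\phi\pi_t)=-\int k(\cdot,y)\nabla\phi(y)\pi_t(\dd y)$, and in particular $\cK_t\pi_t=0$. For $\mu\in H^{-s}$ we have $\cK_t\mu\in\cH$, and integration by parts gives
\begin{equation}
\label{eq:representer}
\langle\cK_t\mu,w\rangle_{\cH}=\langle\mu,S_tw\rangle,\qquad w\in\cH .
\end{equation}

\begin{lemma}[Ellipticity]
\label{lem:elliptic}
Let Assumption \ref{ass:torus} hold.
\begin{enumerate}
\item[(i)] If $f_t(x)$ is smooth in $(t,x)$ and $\pi_t(f_t)=0$, there is a unique smooth $\psi_t$ with $\pi_t(\psi_t)=0$ and $S_t\cK_t(\psi_t\pi_t)=f_t$. It is smooth in $(t,x)$.
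\item[(ii)] Every $w\in\cK_t(H^{-s})$ satisfies $\|w\|_{H^{m+1}}\le C\|S_tw\|_{H^m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal A_t\mu=S_t\cK_t\mu+\langle\mu,1\rangle$. For every real $p$, the operator $\mathcal A_t-\Lambda^{-2s}$ is bounded from $H^{p-2s}$ to $H^{p+1}$. Hence $\mathcal A_t:H^{p-2s}\to H^p$ is Fredholm of index zero, and its kernel consists of smooth functions. Since $\langle\pi_t,S_tw\rangle=0$ for all $w$, we have
\begin{equation}
\label{eq:mass}
\langle\pi_t,\mathcal A_t\mu\rangle=\langle\mu,1\rangle .
\end{equation}
If $\mathcal A_t\mu=0$, then $\langle\mu,1\rangle=0$, and \eqref{eq:representer} gives $\|\cK_t\mu\|_{\cH}^2=\langle\mu,S_t\cK_t\mu\rangle=0$. Thus $\nabla(\mu/\pi_t)=0$, and so $\mu=0$. It follows that $\mathcal A_t$ is invertible. As $\mathcal A_t$ is polynomial in $t$, its inverse is smooth in $t$ and uniformly bounded on $[0,1]$.

By \eqref{eq:mass}, the unique solution in (i) is $\psi_t=(\mathcal A_t^{-1}f_t)/\pi_t$. For (ii), write $w=\cK_t\mu$, and subtract a multiple of $\pi_t$ from $\mu$ so that $\langle\mu,1\rangle=0$. Then $\mathcal A_t\mu=S_tw$, and $\|w\|_{H^{m+1}}\le C\|\mu\|_{H^{m-2s}}\le C\|S_tw\|_{H^m}$.
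\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:torus}]
\emph{Step 1: Independent reference particles.} Apply Lemma \ref{lem:elliptic}(i) to $h_t$, which defines $\phi_t$ and $v_t^*=\cK_t(\phi_t\pi_t)$. Applying it again to $\phi_t$ gives $\psi_t$ and $w_t^*=\cK_t(\psi_t\pi_t)$ with $S_tw_t^*=\phi_t$. Define
\[
\bar v_t=v_t^*-\lambda w_t^*,\qquad\bar T_n=\mathrm{id}+\tau\bar v_{t_n},\qquad\rho_0=\pi_0,\qquad\rho_{n+1}=(\bar T_n)_\#\rho_n .
\]
Then $S_t\bar v_t=h_t-\lambda\phi_t$. The $\bar T_n$ are diffeomorphisms within $O(\tau)$ of the identity in every $C^p$ norm. By the discrete Gronwall lemma, compositions of up to $1/\tau$ of them, and the inverses of these compositions, are uniformly bounded in every $C^p$ norm. Moreover, $\bar T_{n-1}\circ\cdots\circ\bar T_0$ is uniformly within $C(\lambda+\tau)$ of $F_{t_n}$.

Let $\ell_n=\log(\rho_n/\pi_{t_n})$. With $t=t_n$, a Taylor expansion in $\tau$ gives
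\begin{align*}
\ell_{n+1}\circ\bar T_n-\ell_n&=-\log\det(I+\tau D\bar v_t)-\log\pi_{t+\tau}\circ\bar T_n+\log\pi_t\\
&=\tau\lambda\phi_t+\tau^2\kappa_t+O\big(\tau^2(\lambda+\tau)\big)
\end{align*}
in every $C^p$ norm. Write $\rho=\rho_{N_{\rm steps}}$ and $\ell=\ell_{N_{\rm steps}}$, and let $\bar F$ be the composition of all the $\bar T_n$. Summing along trajectories, we obtain
\begin{equation}
\label{eq:ell}
\|\ell_n\|_{C^p}\le C_p(\lambda+\tau),\qquad
\Big\|\ell\circ\bar F-\int_0^1(\lambda\phi_t+\tau\kappa_t)\circ F_t\,\dd t\Big\|_\infty\le C(\lambda+\tau)^2 .
\end{equation}
We will apply Proposition \ref{prop:transfer}(a) with $q_n=\rho_n^{\otimes N}$. In Steps 2 to 4 we fix $n$ and omit the subscript $t=t_n$ from $\pi$, $S$, $\cK$, $\phi$, $\psi$, $v$ and $\bar v$.

\emph{Step 2: Typical ensembles.} For an ensemble $\bm x$ with empirical measure $\nu$, set
\[
\zeta=\|\nu-\rho_n\|_{H^{-m}}+N^{-1/2},\qquad B=\lambda^{-m/2s}.
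\]
By \eqref{eq:ell} and the restrictions on $\lambda$ and $\tau$, we have $\|\nu-\pi\|_{H^{-m}}\le C\zeta$, $\lambda\le A\zeta$ and $1\le B^2\le N^{m/s}$. Under $q_n$, the difference $\nu-\rho_n$ is an average of $N$ independent, centred and bounded vectors in the Hilbert space $H^{-m}$. Its second moment is $O(1/N)$, so the bounded differences inequality gives
\begin{equation}
\label{eq:moments}
q_n(\zeta^p)\le C_pN^{-p/2},\qquad p\ge1 .
\end{equation}

The inequality $y^{m/s}\le1+y$, applied on the Fourier side, yields $\|f\|_{H^m}^2\le B^2(\|f\|_{L^2}^2+\lambda\|f\|_{H^s}^2)$. For $w\in\cH$ we therefore have
\[
\|Sw\|_{H^m}^2\le CB^2\big(\pi((Sw)^2)+\lambda\|w\|_{\cH}^2\big),\qquad
\big|(\nu-\pi)((Sw)^2)\big|\le C\zeta\|Sw\|_{H^m}^2 .
\]
Put $\zeta_*=c_*B^{-2}$, with $c_*\in(0,1)$ a sufficiently small constant, and introduce the inner product
\[
\langle w,w'\rangle_\lambda=\nu(Sw\,Sw')+\lambda\langle w,w'\rangle_{\cH}.
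\]
If $\zeta\le2\zeta_*$, the two estimates above imply $\pi((Sw)^2)+\lambda\|w\|_{\cH}^2\le2\|w\|_\lambda^2$. Together with Lemma \ref{lem:elliptic}(ii), this gives
\begin{equation}
\label{eq:embedding}
\|Sw\|_{H^m}\le CB\|w\|_\lambda\quad\text{for } w\in\cH,\qquad
\|w\|_{H^{m+1}}\le CB\|w\|_\lambda\quad\text{for } w\in\cK(H^{-s}).
\end{equation}

\emph{Step 3: The fitted field.} Assume that $\zeta\le2\zeta_*$, and write $v=v(\cdot\,;\bm x)$, $e=v-\bar v$ and $r=h-\nu(h)-Sv$. The normal equations for \eqref{eq:KRR} are
\begin{equation}
\label{eq:normal}
\nu(r\,Sw)=\lambda\langle v,w\rangle_{\cH},\qquad w\in\cH .
\end{equation}
With $\delta=\pi(h)-\nu(h)$, they read $\langle v,w\rangle_\lambda=\nu((h_t+\delta)Sw)$. On the other hand, \eqref{eq:representer} gives
\[
\langle\bar v,w\rangle_\lambda=\nu\big((h_t-\lambda\phi)Sw\big)+\lambda\pi(\phi\,Sw)-\lambda^2\pi(\psi\,Sw).
\]
Subtracting and using $\pi(Sw)=0$, we find
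\[
\langle e,w\rangle_\lambda=\delta\,(\nu-\pi)(Sw)+\lambda(\nu-\pi)(\phi\,Sw)+\lambda^2\pi(\psi\,Sw).
\]
Every term on the right is of second order. Indeed, $|\delta|\le C\zeta$ and $\lambda\le A\zeta$, so by \eqref{eq:embedding} the right-hand side is at most $CB\zeta^2\|w\|_\lambda$. Hence $\|e\|_\lambda\le CB\zeta^2$. By \eqref{eq:closed}, $v$ is the image under $\cK$ of a combination of point masses, so $e\in\cK(H^{-s})$. Since $r=\delta+\lambda\phi-Se$ and $B^2\zeta\le2$, we conclude that
\begin{equation}
\label{eq:e}
\|e\|_{H^{m+1}}\le CB^2\zeta^2,\qquad\|r\|_{C^1}\le C\zeta .
\end{equation}

Next, let $v^{il}=\partial v(\cdot\,;\bm x)/\partial x^i_l$. This is the image under $\cK$ of a combination of point masses and their first derivatives, so it also lies in $\cK(H^{-s})$. Differentiating \eqref{eq:normal} gives
\[
\langle v^{il},w\rangle_\lambda=\frac1N\,\partial_l(r\,Sw)(x^i)-\frac1N\,\partial_lh(x^i)\,(\nu-\pi)(Sw).
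\]
By \eqref{eq:embedding} and \eqref{eq:e}, the right-hand side is at most $CB\zeta\|w\|_\lambda/N$. A second use of \eqref{eq:embedding} yields
\begin{equation}
\label{eq:influence}
\|v^{il}\|_\infty\le CB^2\zeta/N .
\end{equation}

\emph{Step 4: The defect.} Let $\bar T$ be the map on $(\T^d)^N$ that applies $\bar T_n$ to each particle. The step \eqref{eq:ST} is $T=\bar T+\tau E$, where $E^i(\bm x)=e(x^i;\bm x)$. The Jacobian $DE$ is the sum of a block diagonal matrix with blocks $De(x^i)$ and a matrix whose entries are bounded by \eqref{eq:influence}. On $\{\zeta\le2\zeta_*\}$ we therefore have
\begin{equation}
\label{eq:DE}
\|DE\|_{\rm op}\le C,\qquad |E|^2+\|DE\|_{\rm F}^2\le C(NB^4\zeta^4+B^4\zeta^2)\le CNB^2\zeta^3,
\end{equation}
where we used $B^2\zeta\le2$ and $N\zeta^2\ge1$. In particular, $\|DT-I\|_{\rm op}\le C\tau\le\frac12$ on this set.

We claim that $T$ is injective on $\cG_n=\{\zeta\le\zeta_*\}$. Let $\bm x,\bm y\in\cG_n$ with $T\bm x=T\bm y$. Since $\bar T_n^{-1}$ is Lipschitz, \eqref{eq:e} implies $\max_i\mathrm{dist}(x^i,y^i)\le C\tau B^2\zeta_*^2\le C\tau\zeta_*$. The map sending a point to its point mass is Lipschitz into $H^{-m}$, so the shortest segment from $\bm x$ to $\bm y$ lies in $\{\zeta\le2\zeta_*\}$. Along it $\|DT-I\|_{\rm op}\le\frac12$, which forces $\bm x=\bm y$.

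Because $\bar T_\#q_n=q_{n+1}$, the defect of $T$ on $\cG_n$ is
\[
\cD_n=\log q_{n+1}\circ T-\log q_{n+1}\circ\bar T+\log\det\big(I+\tau(D\bar T)^{-1}DE\big).
\]
Define the first-order differential operator
\[
\mathcal Le=(\nabla\log\rho_{n+1}\circ\bar T_n)\cdot e+\tr\big((D\bar T_n)^{-1}De\big).
\]
A Taylor expansion, together with \eqref{eq:logdet} and \eqref{eq:DE}, gives
\[
|\cD_n-\tau N\nu(\mathcal Le)|\le C\tau B^2\zeta+C\tau^2NB^2\zeta^3 .
\]
Here the first term on the right bounds the contribution of the self-interaction to the trace, by \eqref{eq:influence}. If $\tilde e=e\circ\bar T_n^{-1}$, then $\mathcal Le=\big(\rho_{n+1}^{-1}\nabla\cdot(\rho_{n+1}\tilde e)\big)\circ\bar T_n$, and hence $\rho_n(\mathcal Le)=0$. The coefficients of $\mathcal L$ are uniformly smooth by Step 1, so
\[
|\nu(\mathcal Le)|=|(\nu-\rho_n)(\mathcal Le)|\le C\zeta\|e\|_{H^{m+1}}\le CB^2\zeta^3 .
\]
Altogether, $|\cD_n|\le C\tau NB^2\zeta^3$ on $\cG_n$.

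\emph{Step 5: Conclusion.} By \eqref{eq:moments}, we have $\int_{\cG_n}|\cD_n|\,\dd q_n\le C\tau N^{-1/2+m/s}$, and $q_n(\cG_n^c)\le C_pN^{-p(1/2-m/s)}$ for every $p$. There are $1/\tau\le N$ steps and $s>2m$, so Proposition \ref{prop:transfer}(a) yields
\begin{equation}
\label{eq:product}
\TV(P^N,\rho^{\otimes N})\le CN^{-1/2+m/s}.
\end{equation}
It remains to compare two product measures. From $\rho(e^{-\ell})=1$ and \eqref{eq:ell} we obtain $\rho(\ell)=\frac12\rho(\ell^2)+O((\lambda+\tau)^3)$. Pinsker's inequality now gives $\TV(\rho^{\otimes N},\pi_1^{\otimes N})\le\sqrt{N\rho(\ell)/2}\le C\sqrt N(\lambda+\tau)$, which proves \eqref{eq:rate torus}.

Under the assumptions of \eqref{eq:profile}, the estimates \eqref{eq:ell} and the relation $\rho=\bar F_\#\pi_0$ imply that $N\,\mathrm{Var}_\rho(\ell)\to\varsigma^2$, that $N\rho(\ell)\to\varsigma^2/2$, and that $\|\ell\|_\infty\to0$. For independent $Y^i\sim\rho$, the Lindeberg theorem shows that $\sum_i\ell(Y^i)$ converges in law to $Y\sim\mathcal N(\varsigma^2/2,\varsigma^2)$. Therefore
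\[
\TV(\rho^{\otimes N},\pi_1^{\otimes N})=\E\big(1-e^{-\sum_i\ell(Y^i)}\big)_+\longrightarrow\E(1-e^{-Y})_+=2\Phi(\varsigma/2)-1 .
\]
Together with \eqref{eq:product}, this proves \eqref{eq:profile}.
\end{proof}

\section{Proofs for Section \ref{sec:Rd}}
\label{app:Rd}

Throughout this appendix, Assumption \ref{ass:Rd} is in force, $\gamma$ denotes the standard Gaussian density in any dimension, and $L=\log(1/\lambda)=K\log N$. Uniformly in $t$,
\begin{equation}
\label{eq:tails}
ce^{-C|x|^2}\le\pi_t(x)\le Ce^{-|x|^2/4},\qquad|\nabla U_t(x)|\le C(1+|x|),\qquad\frac x{|x|}\cdot\nabla U_t(x)\ge|x|-C .
\end{equation}

\begin{lemma}[An analytic solution]
\label{lem:analytic}
The equation $S_tu_t=h_t$ has a real solution that extends holomorphically to a tube and grows at most polynomially there. The width of the tube and the growth bound are uniform in $t\in[0,1]$.
\end{lemma}

\begin{proof}
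The Stein equation is covariant under linear changes of variables, and $(I+t\mathsf H)^{\pm1/2}$ are uniformly bounded. We may therefore assume that $\pi=\pi_t$ is proportional to $e^{-G}\gamma$, where $G$ is holomorphic with bounded gradient on a tube. Let $\mathcal O$ be the class of real functions that extend holomorphically, with polynomial growth, to some tube. It is closed under products and, by Cauchy's estimates, under differentiation.

Put $Z_j(x_{\le j})=\int e^{-G(x)}\gamma(x_{>j})\,\dd x_{>j}$, so that the marginal density $p_j$ of $x_{\le j}$ is proportional to $Z_j\gamma$. On a narrow tube we have $|G(z)-G(\operatorname{Re}z)|\le\frac12$. There, both $|e^{-G(z)}|$ and $\operatorname{Re}e^{-G(z)}$ are comparable to $e^{-G(\operatorname{Re}z)}$, and so $|Z_j(z)|$ is comparable to $Z_j(\operatorname{Re}z)$. As $G$ is Lipschitz, it follows that for $z$ in this tube and real $x_{>j}$ and $y$,
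\begin{equation}
\label{eq:ratios}
\Big|\frac{e^{-G(z,x_{>j})}}{Z_j(z)}\Big|\le Ce^{C|x_{>j}|},\qquad\Big|\frac{Z_j(z+ye_j)}{Z_j(z)}\Big|\le Ce^{C|y|}.
\end{equation}
By the first bound, the conditional expectation $E_jf=\E_\pi[f\,|\,x_{\le j}]$ maps $\mathcal O$ into itself.

Suppose that $f\in\mathcal O$ satisfies $E_{j-1}f=0$. For $z=(z_1,\ldots,z_j)$, define
\[
u^j(z)=-\int_0^\infty(E_jf)(z+ye_j)\,\frac{Z_j(z+ye_j)}{Z_j(z)}\,e^{-z_jy-y^2/2}\,\dd y .
\]
This function is holomorphic on a tube. The corresponding integral over all of $\R$ vanishes for real $z$, because $E_{j-1}f=0$, and hence on the whole tube. We may thus replace $-\int_0^\infty$ by $\int_{-\infty}^0$. Use the first form when $\operatorname{Re}z_j\ge0$ and the second otherwise. Then $|e^{-z_jy}|\le1$ in the integrand, and \eqref{eq:ratios} shows that $u^j\in\mathcal O$.

By construction, $\partial_j(p_ju^j)=p_jE_jf$, which says that $E_jS_t(u^je_j)=E_jf$. Hence $f'=f-S_t(u^je_j)$ belongs to $\mathcal O$ and satisfies $E_jf'=0$. Start from $f=h_t$ and repeat this for $j=1,\ldots,d$. Since $E_d$ is the identity, the last remainder vanishes, and $u_t=(u^1,\ldots,u^d)$ is a solution. All bounds used are uniform in $t$.
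\end{proof}

Both kernels in Theorem \ref{thm:Rd} have the form $k(x,y)=\int e^{i\omega\cdot(x-y)}\hat k(\omega)\,\dd\omega$ with $\hat k>0$. A field $w=\int e^{i\omega\cdot x}\hat w(\omega)\,\dd\omega$ then has $\|w\|_{\cH}^2=\int|\hat w|^2/\hat k$. By the Cauchy--Schwarz inequality, $w$ extends holomorphically, with
\begin{equation}
\label{eq:extension}
|w(x+iy)|\le\|w\|_{\cH}\Big(\int e^{2y\cdot\omega}\hat k(\omega)\,\dd\omega\Big)^{1/2}.
\end{equation}
The last factor equals $(1-4|y|^2/\sigma^2)^{-1/4}$ for the inverse multiquadric kernel when $|y|<\sigma/2$, and $e^{|y|^2/\sigma^2}$ for the squared exponential kernel.

\begin{lemma}[Approximation]
\label{lem:approx}
There is $\sigma_0>0$ such that, in both cases of Theorem \ref{thm:Rd}, there are fields $w_t\in\cH$ with $\|w_t\|_{\cH}\le L^C$ and $\|S_tw_t-h_t\|^2_{L^2(\pi_t)}\le\lambda$.
\end{lemma}

\begin{proof}
Let $\chi(z)=\int_{|y|\le2R}\gamma(z-y)\,\dd y$ and $u=\chi u_t$. For real $|x|\le R$ we have $|1-\chi|+|\nabla\chi|\le Ce^{-R^2/4}$, and these functions are bounded on all of $\R^d$. Since $S_tu-h_t=(\chi-1)h_t+u_t\cdot\nabla\chi$, the tail bound in \eqref{eq:tails} gives $\|S_tu-h_t\|_{L^2(\pi_t)}\le Ce^{-cR^2}$. This is at most $\lambda$ if $R$ is a large constant times $\sqrt L$.

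We also have $|\chi(x+iy)|\le e^{|y|^2/2}\chi(x)$. Shifting the contour in the Fourier integral therefore gives $|\hat u(\omega)|\le L^Ce^{-a_1|\omega|}$, where $a_1>0$ is determined by Lemma \ref{lem:analytic}.

The inverse multiquadric kernel is a constant multiple of $\int_0^\infty\vartheta^{-1/2}e^{-\vartheta}e^{-\vartheta|x-y|^2/\sigma^2}\dd\vartheta$. Hence
\[
\hat k(\omega)=c_\sigma\int_0^\infty\vartheta^{-(d+1)/2}e^{-\vartheta-\sigma^2|\omega|^2/(4\vartheta)}\,\dd\vartheta\ge c'_\sigma e^{-2\sigma|\omega|},
\]
as one sees by restricting the integral to $\vartheta-\sigma|\omega|/2\in[1,2]$. If $\sigma_1\le a_1/2$, we can take $w_t=u$.

For the squared exponential kernel, $\hat k(\omega)=c\sigma^de^{-\sigma^2|\omega|^2/2}$. Let $\hat w_t=\hat u\,\bm1_{\{|\omega|\le C_2L\}}$, with $C_2$ so large that $\|w_t-u\|_{C^1}\le\lambda$. Then $\|S_tw_t-h_t\|_{L^2(\pi_t)}\le C\lambda\le\sqrt\lambda$. If $\sigma_1^2\le2a_1/C_2$, then $\sigma^2|\omega|^2/2\le a_1|\omega|$ on the support of $\hat w_t$, and so $\|w_t\|_{\cH}\le L^C$.
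\end{proof}

\begin{lemma}[Propagation of smallness]
\label{lem:small}
There is an absolute constant $C_0>0$ with the following property. Let $f$ be holomorphic on $\Omega_b$ with $|f|\le1$, let $0<\varepsilon<1/8$, and put $n=\lceil\log(1/\varepsilon)\rceil$. Divide the cube $Q_y=y+[-b/4,b/4]^d\subset\R^d$ into $(4dn^2)^d$ congruent subcubes. If each subcube contains a point at which $|f|\le\varepsilon$, then
\[
|f(x)|\le(8\varepsilon)^{\exp(-C_0(1+|x-y|/b))},\qquad x\in\R^d .
\]
\end{lemma}

\begin{proof}
Let $p$ be the Taylor polynomial of $f$ at $y$ of total degree $n-1$. For $x\in Q_y$, Cauchy's estimates for $z\mapsto f(y+z(x-y))$ on $\{|z|<4\}$ give $|f(x)-p(x)|\le2\cdot4^{-n}\le2\varepsilon$. By the Markov inequality for polynomials, $\sup_{Q_y}|\partial_lp|\le(4n^2/b)\sup_{Q_y}|p|$. The subcubes have side $b/(8dn^2)$, so $p$ varies by at most $\frac12\sup_{Q_y}|p|$ on each of them. It follows that $\sup_{Q_y}|p|\le6\varepsilon$ and $\sup_{Q_y}|f|\le8\varepsilon$.

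For a real unit vector $u$, the function $z\mapsto f(y+zu)$ is bounded by $1$ on the strip $|\operatorname{Im}z|<b$ and by $8\varepsilon$ on the segment $[-b/4,b/4]$. The two-constants theorem \cite[Section 4.3]{Ran95} bounds it by $(8\varepsilon)^{\varpi(z)}$, where $\varpi$ is the harmonic measure of the segment in the slit strip. By scaling, continuity and positivity, $\varpi$ is bounded below by an absolute constant on $[-b/2,b/2]$. Harnack's inequality along a chain of discs of radius $b/4$ then gives $\varpi(z)\ge e^{-C_0(1+|z|/b)}$ for all real $z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Rd}]
\emph{Step 1: The residual.} Fix $t$. Let $(v,\beta)$ solve Problem \ref{prob:loo} for $N-1$ independent draws $Y^j\sim\pi_t$ with empirical measure $\nu$, and put $r=S_tv+\beta-h$. Since $\pi_t(S_tv)=0$, we have $S_tv-h_t=r-\pi_t(r)$. Thus \eqref{eq:static} gives
\begin{equation}
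\label{eq:goal}
\pi_t^{\otimes N}(|\cR_t|)\le2N\int\E|r(x)|\,\pi_t(\dd x).
\end{equation}
With $w_t$ from Lemma \ref{lem:approx}, define
\[
W^2=1+\|w_t\|_{\cH}^2+\pi_t(h)^2+\lambda^{-1}\nu\big((S_tw_t-h_t)^2\big),\qquad\text{so that}\qquad\E W^2\le L^C .
\]
Comparing the minimiser with the pair $(w_t,\pi_t(h))$ shows that
\[
\|v\|_{\cH}\le W,\qquad|\beta|\le W,\qquad\max_j|r(Y^j)|\le\varepsilon W,\qquad\text{where }\varepsilon=\sqrt{N\lambda}.
\]
We take $K_0\ge4$, so that $8\varepsilon\le e^{-L/4}$. On $\R^d$ we have $|v|\le W$ and $|\nabla\cdot v|\le CW/\sigma$, and hence
\begin{equation}
\label{eq:crude}
|r(x)|\le L^CW(1+|x|^2).
\end{equation}

Fix a constant $b\le a$ with $db^2\le\frac12$, to be chosen in Step 4. In case (a) we also require $2b\sqrt d\le\sigma/4$. On $\Omega_b$ we have $\operatorname{Re}(1+z\cdot z)\ge\frac12+|\operatorname{Re}z|^2$. Applying \eqref{eq:extension} on $\Omega_{2b}$, followed by Cauchy's estimates, we see that
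\[
f(z)=\frac{r(z)}{MW(1+z\cdot z)}
\]
is holomorphic and bounded by $1$ on $\Omega_b$. Here $M=C_b\ge1$ in case (a), and $M=C_b\exp(4db^2L/\sigma_1^2)$ in case (b). Moreover, $|f(Y^j)|\le\varepsilon$ for every $j$.

\emph{Step 2: Near the bulk.} Let $p_N=L^{2d+2}/N$. The restriction on $K$ implies $p_N\le N^{-1/2}$. Call $y\in\R^d$ \emph{rich} if $\pi_t\ge p_N$ on $Q_y$. In Lemma \ref{lem:small} we have $n\le L$, so the subcubes have volume at least $cL^{-2d}$. For a rich $y$, the probability that some subcube of $Q_y$ contains none of the $Y^j$ is therefore at most $CL^{2d}e^{-cL^2}\le\lambda^2$.

Let $\varrho>0$ and $\theta=\exp(-C_0(1+\varrho/b))$, and suppose that $x$ lies within distance $\varrho$ of a rich point $y$. We apply Lemma \ref{lem:small} when all subcubes of $Q_y$ are occupied, and \eqref{eq:crude} together with the Cauchy--Schwarz inequality otherwise. This gives
\begin{equation}
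\label{eq:inner}
\E|r(x)|\le L^C(1+|x|^2)\big(Me^{-\theta L/4}+\lambda\big).
\end{equation}

\emph{Step 3: Far from the bulk.} Let $\mathcal E$ be the set of all remaining $x$. By \eqref{eq:tails}, every $y$ with $|y|\le c_1\sqrt{\log N}$ is rich, for a suitable $c_1>0$. Hence $|x|>c_1\sqrt{\log N}+\varrho$ on $\mathcal E$.

For $x\in\mathcal E$, the point $y=x-\varrho x/|x|$ is not rich, so the gradient bound in \eqref{eq:tails} gives $\pi_t(y)\le p_Ne^{Cb|x|}$. Integrating the radial derivative of $U_t$ from $y$ to $x$ gives $\pi_t(x)\le\pi_t(y)e^{-\varrho(|x|/2-C)}$. Thus there is a constant $C_1$, independent of $b$, such that $\varrho\ge C_1b$ implies $\pi_t(x)\le p_Ne^{-\varrho|x|/4}$ on $\mathcal E$. For such $\varrho$, \eqref{eq:crude} yields
\[
\int_{\mathcal E}\E|r(x)|\,\pi_t(\dd x)\le L^Cp_N\exp\Big(-\frac\varrho8\big(c_1\sqrt{\log N}+\varrho\big)\Big).
\]
Combining this with \eqref{eq:goal} and \eqref{eq:inner}, we arrive at
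\begin{equation}
\label{eq:master}
\pi_t^{\otimes N}(|\cR_t|)\le L^C\Big(NMe^{-\theta L/4}+N\lambda+e^{-c\varrho(\sqrt{\log N}+\varrho)}\Big),\qquad\varrho\ge C_1b .
\end{equation}

\emph{Step 4: Choice of $b$ and $\varrho$.} In case (a), fix any admissible $b$ and set $\varrho=b\big((\log K)/(2C_0)-1\big)$, so that $\theta=K^{-1/2}$. If $K_0$ is large, then $\varrho\ge\max(C_1b,c\log K)$ and $\sqrt K/4-1\ge2\log K$. The first two terms in the bracket in \eqref{eq:master} are then at most $CN^{-2\log K}$. Since $\log K\le\log N$, the whole bracket is at most $C\exp(-c\log K(\sqrt{\log N}+\log K))$. For large $N$, the factor $L^C=(K\log N)^C$ is absorbed by halving $c$.

In case (b), set $\varrho=C_1b$, so that $\theta=e^{-C_0(1+C_1)}$ does not depend on $b$. Choose $b$ with $4db^2/\sigma_1^2\le\theta/8$, and let $K_0\ge16/\theta$. The first two terms in the bracket are at most $C/N$, and the right-hand side of \eqref{eq:master} is at most $C_K\exp(-c\sqrt{\log N})$.

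\emph{Step 5: Time discretisation.} We apply Proposition \ref{prop:transfer}(a) with $q_n=\pi_{t_n}^{\otimes N}$, $T_n=\mathrm{id}+\tau V_{t_n}$ and the convex set $\cG=\{\max_i|x^i|\le R_0\}$, where $R_0=\log(1/\tau)$. By \eqref{eq:tails}, $q_n(\cG^c)\le CNe^{-R_0^2/8}\le\tau^2$.

On $\cG$, the entries of the linear systems in Problem \ref{prob:loo}, the summ-and fields in \eqref{eq:closed}, and their first derivatives are bounded by a polynomial in $R_0$ and $1/\sigma$. The inverse matrices have norm at most $1/\lambda$, and both $N$ and $1/\sigma$ are at most $1/\lambda$. Consequently, $\Gamma=(R_0/\lambda)^C$ bounds $|V_t|$ and $\|DV_t\|_{\rm F}$ on $\cG$. It also bounds the Hessian of $(t,\bm x)\mapsto\log\pi_t^{\otimes N}(\bm x)$ within distance one of $\cG$.

If $C_*$ is large and $\tau\le\lambda^{C_*}$, then $\tau\Gamma^3\le\lambda$. In particular, $T_n$ is injective on $\cG$ with positive Jacobian determinant. A Taylor expansion and \eqref{eq:logdet} give $|\cD_n-\tau\cR_{t_n}|\le2\tau^2\Gamma^3$ there. Hence
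\[
\TV(P^N,\pi_1^{\otimes N})\le\sup_{t\in[0,1]}\pi_t^{\otimes N}(|\cR_t|)+2\lambda+\tau ,
\]
and both claims follow from Step 4.
\end{proof}

\section{Proof of Theorem \ref{thm:highd}}
\label{app:highd}

Here constants depend only on $A$. For $b\in\{\mathrm o,\mathrm u\}$, let $X^{i,b}\in\R^{d/2}$ be the observed or unobserved half of the $i$th particle, and define the Gram matrices $G^b_{ij}=\frac2dX^{i,b}\cdot X^{j,b}$. The score $P^i=\nabla\log\pi_t(X^i)$ has the halves $-\theta_bX^{i,b}$, where $\theta_{\rm o}=1+t$ and $\theta_{\rm u}=1$.

By Bernstein's inequality and a union bound, with probability at least $1-1/N$ the initial ensemble satisfies
\[
\max_{b,i,j}|G^b_{ij}-\delta_{ij}|\le\eta_0:=C\sqrt{\log N/d}+1/N .
\]
The range of $N$ allows us to make $\eta_0\log N$ smaller than any prescribed constant. On this event we show by induction over the steps that
\begin{equation}
\label{eq:induction}
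\max_{b,i,j}|G^b_{ij}-g_b\delta_{ij}|\le\eta,\qquad e^{-8A}\le g_b\le1,\qquad\eta_0\le\eta\le C'\eta_0,
\end{equation}
starting from $g_b=1$ and $\eta=\eta_0$. The constants $c,C$ below do not depend on $C'$, provided that $C'\eta_0\log N$ is small.

Under \eqref{eq:induction}, all squared distances between distinct particles equal $d(g_{\rm o}+g_{\rm u})(1+O(\eta))$. Writing $k_{ij}=k(X^i,X^j)$, we obtain
\[
k_{ij}=N^{-1+O(\eta)}\le2/N\quad(i\ne j),\qquad\sigma^{-2}\le C\log N/d .
\]
A displacement by the field \eqref{eq:closed} with coefficients $\alpha_j$ replaces $G^b$ by $(I+M^b)G^b(I+M^b)^\top$, where
\[
M^b_{ij}=-\alpha_jk_{ij}(\theta_b+\sigma^{-2})\quad(j\ne i),\qquad
M^b_{ii}=-\alpha_i\theta_b+\sigma^{-2}\sum_{j\ne i}\alpha_jk_{ij}.
\]

\emph{Transport steps.} The Stein Gram matrix is
\[
\bm\xi_{ij}=k_{ij}\Big(P^i\cdot P^j+\sigma^{-2}(P^i-P^j)\cdot(X^i-X^j)+d\sigma^{-2}-\sigma^{-4}|X^i-X^j|^2\Big).
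\]
Hence $\bm\xi_{ii}\ge cd$ and $\sum_{j\ne i}|\bm\xi_{ij}|\le C(\eta d+\log N)\le cd/2$. By diagonal dominance, $(\bm\xi+N\lambda I)^{-1}$ has norm at most $C/d$ on $\ell^\infty$, for every $\lambda\ge0$. Since $|h(X^i)-\nu(h)|\le\eta d/2$, the coefficients of the step, including the factor $\tau$, are bounded by $C\tau\eta$. The absolute row sums of $M^b$ obey the same bound. Thus the first inequality in \eqref{eq:induction} persists with the same $g_b$ and with $\eta$ multiplied by $1+C\tau$.

\emph{SVGD steps.} Now $\alpha_j=\alpha=\Delta/N\le\frac14$ for all $j$, and $M^b=-\alpha\theta_bI+M'$. The entries of $M'$ are bounded by $C\alpha(1/N+\log N/d)\le C\alpha\eta$, and its absolute row sums by $C\alpha$. By \eqref{eq:induction}, the entries of $M'G^b$ and $M'G^bM'^\top$ are $O(\alpha\eta)$. The first inequality in \eqref{eq:induction} therefore persists with $g_b$ multiplied by $(1-\alpha\theta_b)^2$ and $\eta$ multiplied by $1+C\alpha$.

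The transport step sizes sum to $1$, and the numbers $\alpha$ sum to at most $A$. Since $(1-2\alpha)^2\ge e^{-8\alpha}$, the induction closes with $C'=e^{C(1+A)}$. The inequalities $(1-\alpha)^3\le1-2\alpha\le1-\alpha\theta_{\rm o}\le1-\alpha$ give $g_{\rm u}^3\le g_{\rm o}\le g_{\rm u}\le1$. The empirical variance averaged over the half $b$ is
\[
\frac1N\tr G^b-\frac1{N^2}\bm1^\top G^b\bm1=g_b+O(\eta_0).
\]
Finally, either $g_{\rm u}<0.87$ or $g_{\rm o}\ge0.87^3>0.65$. As the true variances are $1$ and $\frac12$, one of the two averages is wrong by at least $1/10$ once $\eta_0$ is small. \qed

\end{document}
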